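# On the trade-off between synchronization, work, and loss of orthogonality in the projection stage of block Gram-Schmidt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block classical and block modified Gram-Schmidt perform the same projections and differ only in how these are grouped between synchronization points. We ask for the best grouping. We consider all methods that project each of $p$ blocks against sets of earlier blocks in at most $r$ rounds, following a schedule fixed in advance, and then normalize it once with an unconditionally stable QR routine. Stability is measured by the least exponent $\alpha$ in a worst-case bound $\mathcal O(\varepsilon)\kappa^\alpha$ on the loss of orthogonality, for sufficiently small unit roundoff $\varepsilon$.

For block size at least two, we show that if no projection is repeated, the best exponent is the least $\alpha$ with $\binom{\alpha+r}{r}\ge p$. If repetitions are allowed and $r\ge2$, the fraction of extra projections needed for an integer exponent $\alpha\geq1$ tends to $1/N(\alpha,r)$ as $p\to\infty$, for an explicit integer $N(\alpha,r)$. No schedule has exponent below one. The lower bounds hold in actual floating-point arithmetic, for every summation order and every deterministic, unconditionally stable QR routine. In particular, the exponent $p-1$ proved by Carson, Lund, Ma, and Oktay for block classical Gram-Schmidt is attained, and recursive Gram-Schmidt on $2^d$ blocks has exponent $d$. For single columns without repeated projections, we determine the best exponent up to a factor of two.

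**Keywords:** Gram-Schmidt, low-synchronization, loss of orthogonality, reorthogonalization, lower bounds

**MSC:** 65F25, 65G50, 65Y05, 05C35

## 1 Introduction

On a distributed-memory machine, each batch of inner products in an orthogonalization requires a global reduction, or *sync point*. The number of sync points often decides the running time, and reducing it tends to harm stability. We determine the exact price for a large family of block Gram-Schmidt (BGS) methods.

Let $X=[X_1,\dots,X_p]\in\mathbb R^{m\times ps}$ have full column rank, with $p\geq2$ blocks of $s$ columns and 2-norm condition number $\kappa=\kappa(X)$. A BGS method computes $X=QR$ block by block. The *loss of orthogonality* (LOO) of the computed factor $\bar Q$ is $\|I-\bar Q^T\bar Q\|$.

Carson, Lund, Ma, and Oktay [4] analyze BGS by splitting each iteration into a projection stage and an intraorthogonalization, `IO`. When `IO` is as stable as Householder QR, three projection stages are understood from above.

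- Block classical Gram-Schmidt (`BCGS`) projects against all earlier blocks in one round. Its LOO is $\mathcal O(\varepsilon)\kappa^{p-1}$ [4, Theorem 1], like the column bound of Kiełbasiński and Schwetlick [14].
- Block modified Gram-Schmidt (`BMGS`) does the same arithmetic in up to $p-1$ rounds. Its LOO is $\mathcal O(\varepsilon)\kappa$ [3, 13].
- `BCGSI+A-3S` does the classical projection twice, in two rounds. Its LOO is $\mathcal O(\varepsilon)\kappa$ if $\mathcal O(\varepsilon)\kappa^2\le 1/2$ [4, Theorem 3].

The classical methods are known to exceed $\varepsilon\kappa^2$ [5, 16], and Yamamoto [18] studies the gap between theory and observation for columns. The authors of [4] report that they found no example attaining their bound for `BCGS`. A fourth projection stage is implicit in the recursive Gram-Schmidt algorithm, for which Zhang and Wu [19, Section 3.2.1] state that the LOO bound is proportional to $\kappa$.

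The framework of [4] leaves the projection stage open as a design choice, and this suggests our question. *With $r$ rounds per block and a given amount of arithmetic, what is the most stable way to arrange the projections?* The rounds may involve arbitrary sets of earlier blocks, in any order, and these sets may change from one block to the next.

For $s\ge2$ and schedules that do not depend on the data, we obtain two exact answers. Without extra arithmetic, an integer exponent $\alpha\ge1$ is achievable if and only if
$$p\le\binom{\alpha+r}{r}.$$
With extra arithmetic and $r\geq2$, the least possible projection work, relative to `BCGS`, tends as $p\to\infty$ to
$$1+\frac1{N(\alpha,r)},\qquad N(\alpha,r)=\sum_{0\le t<\alpha/2}\binom{\alpha+r-2-2t}{r-1}.\tag{1}$$

Stronger guarantees are available outside this family. They come from a second normalization [2, 4], Pythagorean normalization [5], or triangular corrections [1, 17]. In particular, Carson and Ma [6] reach $\mathcal O(\varepsilon)$ LOO with one sync point per block when $\mathcal O(\varepsilon)\kappa^2\le1/2$. Our lower bounds do not apply to those methods. They show that some such device is necessary, since regrouping and repeating projections cannot do better than the two laws above.

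Section 2 defines the methods and derives one identity for their errors. Section 3 constructs schedules from binary trees and bounds their LOO. Section 4 proves a lower bound for arbitrary schedules, and Section 5 shows that the trees are optimal. Section 6 collects consequences and treats $s=1$. Section 7 concludes.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the 2-norm and the Frobenius norm. Bars denote computed quantities. Subscripts refer to blocks, and $A_{LM}$ is the submatrix with block rows $L$ and block columns $M$. We write $a\lesssim b$ for $a\le Cb$, and $\mathcal O(b)$ for a quantity of norm $\lesssim b$. Here $C$ may depend on $m,p,s,r,\alpha$ and on the stability constants of `IO`, but not on $\varepsilon$, on $X$, or on the parameter $\delta$ used below. The letter $c$ denotes a sufficiently small positive constant with the same dependence.

## 2 Projection schedules

### 2.1 The class of methods

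An *$r$-round schedule* $\Pi$ assigns to each $k$ a list of sets $G_k^1,\dots,G_k^r$ with union $\{1,\dots,k-1\}$. The sets may overlap or be empty. The schedule defines the following method.

**Algorithm 1.** For $k=1,\dots,p$:

1. Set $W_k^0=X_k$.
2. For $u=1,\dots,r$:
   - compute $S_{jk}^u=Q_j^TW_k^{u-1}$ for all $j\in G_k^u$ (one sync point), and put $S_{jk}^u=0$ for the other $j$;
   - set $W_k^u=W_k^{u-1}-\sum_{j\in G_k^u}Q_jS_{jk}^u$.
3. Set $R_{jk}=\sum_uS_{jk}^u$ for $j<k$.
4. Compute $[Q_k,R_{kk}]=\mathtt{IO}(W_k^r)$.

Empty rounds are skipped, and $r_k$ denotes the number of nonempty ones. With a one-sync `IO`, step $k$ has $r_k+1$ sync points. We write $\mathrm{first}_k(j)$ and $\mathrm{last}_k(j)$ for the first and last $u$ with $j\in G_k^u$. The *work* of the schedule is
$$w(\Pi)=\binom p2^{-1}\sum_{k,u}|G_k^u|\ \ge 1 .$$
We call $\Pi$ *one-pass* if $w(\Pi)=1$.

We assume binary floating-point arithmetic with rounding to nearest and without overflow or underflow. Matrix products are evaluated conventionally, in any order, and $\bar W_k^r$ is stored in working precision. The routine `IO` may differ between steps. It is a deterministic function of its argument, and for every $W$ it returns $\bar V$ and an upper triangular $\bar Y$ with
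$$W+\Delta W=\bar V\bar Y,\qquad\|\Delta W\|\le\mathcal O(\varepsilon)\|W\|,\qquad\|I-\bar V^T\bar V\|\le\mathcal O(\varepsilon).\tag{2}$$
Householder QR and TSQR qualify [12, 15].

The *exponent* $\alpha(\Pi)$ is the infimum of all $\alpha\ge0$ for which there are $\theta,C,c>0$ such that, in every precision and for every input,
$$\varepsilon\kappa^\theta\le c\quad\Longrightarrow\quad\|I-\bar Q^T\bar Q\|\le C\varepsilon\kappa^\alpha .$$
Formally it also depends on $m$, $s$, and the implementation. Our bounds on it hold for all choices satisfying the stated assumptions.

### 2.2 An identity for the loss of orthogonality

Define
$$E=\bar Q^T\bar Q-I,\qquad\omega_k=\|E_{1:k,1:k}\|_F,\qquad Z_{jk}^u=\sum_{v\ge u}\bar S_{jk}^v,$$
with $\omega_0=0$. By (2), $E_{kk}=\mathcal O(\varepsilon)$.

In the analysis, $\bar R_{jk}$ denotes the exact sum $Z_{jk}^1$, since the rounded sum is never reused by the algorithm. We also change signs of columns of $\bar Q$, and of the matching rows of $\bar S$ and $\bar R$, so that $\bar R$ has a nonnegative diagonal. This does not alter the LOO. All our relations are homogeneous, so for upper bounds we may take $\|X\|=1$.

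**Lemma 1.** *Assume that $\|X\|=1$, $\mathcal O(\varepsilon)\kappa\le1/5$, and $\omega_{k-1}\le1/2$.*

*(a) We have $\bar Q_{1:k}\bar R_{1:k,1:k}=X_{1:k}+\mathcal O(\varepsilon)$, and*
$$\|\bar R_{1:k-1,1:k}\|\le3,\qquad\|\bar R_{1:k,1:k}^{-1}\|\le2/\sigma_{\min}(X_{1:k})\le2\kappa .$$

*(b) For every $u$ and every $i\in G_k^u$,*
$$Z_{ik}^{u+1}+\sum_{j<k}E_{ij}Z_{jk}^u+E_{ik}\bar R_{kk}=\mathcal O(\varepsilon).\tag{3}$$

*(c) For $i<k$, we have $E_{ik}\bar R_{kk}=\mathcal O(\varepsilon+\omega_{k-1})$. Moreover, $Z_{ik}^u=\bar R_{ik}$ if $u\le\mathrm{first}_k(i)$, and $Z_{ik}^u=\mathcal O(\varepsilon+\omega_{k-1})$ otherwise.*

*Proof.* Since $\omega_{k-1}\le1/2$, we have $\|I-\bar Q_G\bar Q_G^T\|\le1$ for every $G\subseteq\{1,\dots,k-1\}$. The standard bounds for matrix products [12, Section 3.5] then give, by induction on $u$, that $\|\bar W_k^u\|\le1+\mathcal O(\varepsilon)$ and
$$\bar S_{jk}^u=\bar Q_j^T\bar W_k^{u-1}+\mathcal O(\varepsilon)\quad(j\in G_k^u),\qquad\bar W_k^u=\bar W_k^{u-1}-\sum_j\bar Q_j\bar S_{jk}^u+\mathcal O(\varepsilon).$$
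Summing the updates from round $u$ onward and using (2), we get
$$\bar W_k^{u-1}=\sum_{j<k}\bar Q_jZ_{jk}^u+\bar Q_k\bar R_{kk}+\mathcal O(\varepsilon).\tag{4}$$

The case $u=1$, at this and all earlier steps, gives the residual bound in (a). It also gives
$$\bar Q_{1:k-1}\bar R_{1:k-1,1:k}=X_{1:k}-[0,\bar W_k^r]+\mathcal O(\varepsilon).$$
As $\sigma_{\min}(\bar Q_{1:k-1})\ge2^{-1/2}$, we obtain $\|\bar R_{1:k-1,1:k}\|\le2\sqrt2+\mathcal O(\varepsilon)\le3$. The bound on the inverse follows from $\|\bar Q_{1:k}\|^2\le5/2+\mathcal O(\varepsilon)\le1.6^2$ and $\sigma_{\min}(\bar Q_{1:k}\bar R_{1:k,1:k})\ge0.8\,\sigma_{\min}(X_{1:k})$.

For (b), multiply (4) by $\bar Q_i^T$. The left side becomes $\bar S_{ik}^u+\mathcal O(\varepsilon)$, and $Z_{ik}^u-\bar S_{ik}^u=Z_{ik}^{u+1}$.

For (c), take $u=\mathrm{last}_k(i)$ in (3). The first term vanishes and all $Z_{jk}^u$ are $\mathcal O(1)$, which bounds $E_{ik}\bar R_{kk}$. Then (3) gives $Z_{ik}^{u+1}=\mathcal O(\varepsilon+\omega_{k-1})$ for every round $u$ containing $i$. Every $Z_{ik}^v$ with $v>\mathrm{first}_k(i)$ equals one of these. ∎

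If the constants in (2) are polynomial in the dimensions, then so are those in Lemma 1.

## 3 Derivation and stability of tree schedules

### 3.1 One-pass schedules

Let $\mathsf T$ be a binary tree in which every internal node has two children, with leaves $1,\dots,p$ from left to right. Consider an internal node reached from the root by $\rho$ right edges and any number of left edges. Let $L$ and $M$ be the sets of leaves below its left and right child. We project every block in $M$ against $L$ in round $\rho+1$.

Each pair of blocks is separated at exactly one node, so this is a one-pass schedule. The number $r_k$ equals the number of right edges on the path to leaf $k$. Let $h(\mathsf T)$ be the largest number of left edges on a path from the root to a leaf.

The tree $(\cdots((1,2),3),\dots,p)$ gives `BCGS`, with $h=p-1$. The tree $(1,(2,(3,\dots)))$ gives `BMGS`, with $h=1$. The balanced tree on $2^d$ leaves gives the operations of recursive Gram-Schmidt [19, Algorithm 2], with $h=r=d$.

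The next proof applies the two-block step of [4, Theorem 1] at every node. It uses the triangular-inverse argument of Björck [3].

**Theorem 1.** *Let $h=h(\mathsf T)$. If $\mathcal O(\varepsilon)(12\kappa)^h\le1/2$, then the schedule of $\mathsf T$ satisfies*
$$\|I-\bar Q^T\bar Q\|\le\mathcal O(\varepsilon)(12\kappa)^h .$$
*The constants in $\mathcal O(\varepsilon)$ are polynomial in the dimensions if those in (2) are.*

*Proof.* Assume inductively that $\omega_{k-1}\le1/2$, and intersect all index sets with $\{1,\dots,k\}$. Consider a node with $M$ nonempty. While a block of $M$ is processed, the earlier blocks outside $L\cup M$ occur before round $\rho+1$, and those in $L\cup M$ do not. Hence (3), with $i\in L$ and $u=\rho+1$, gives
$$E_{LL}\bar R_{LM}+E_{LM}\bar R_{MM}=\mathcal O(\varepsilon).\tag{5}$$
Let $\eta=\mathcal O(\varepsilon)$ bound the Frobenius norms of all these right sides and of all $E_{jj}$. Since $M$ is an interval, $\bar R_{MM}^{-1}$ is a submatrix of $\bar R_{1:k,1:k}^{-1}$. Lemma 1(a) yields
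$$\|E_{LM}\|_F\le2\kappa\,(3\|E_{LL}\|_F+\eta).\tag{6}$$

We claim that a subtree with $n$ leaves, leaf set $K$, and at most $a$ left edges on each path has $\|E_{KK}\|_F\le\eta\sqrt n\,(12\kappa)^a$. This holds for a leaf. At a node whose children have $n_L$ and $n_M$ leaves, the claim for the left child and (6) give $\|E_{LM}\|_F\le8\kappa\eta\sqrt{n_L}(12\kappa)^{a-1}$. Therefore
$$\|E_{KK}\|_F^2=\|E_{LL}\|_F^2+2\|E_{LM}\|_F^2+\|E_{MM}\|_F^2\le\eta^2(12\kappa)^{2a}\Big(\frac{1+128\kappa^2}{144\kappa^2}\,n_L+n_M\Big),$$
which proves the claim. Thus $\omega_k\le\eta\sqrt p\,(12\kappa)^h\le1/2$, and the induction continues. ∎

### 3.2 Schedules with repeated projections

We now place clusters of blocks at the leaves and project twice within each cluster. Define trees $\mathsf C(a,d)$, for $a,d\ge1$, as follows:

- $\mathsf C(1,d)$ and $\mathsf C(2,1)$ are single leaves;
- $\mathsf C(a,1)=(\mathsf C(a-2,1),\text{leaf})$ for $a\ge3$;
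- $\mathsf C(a,d)=(\mathsf C(a-1,d),\mathsf C(a,d-1))$ for $a,d\ge2$.

The number $N(a,d)$ of leaves satisfies
$$N(a,1)=\lceil a/2\rceil,\qquad N(a,d)=\sum_{b=1}^aN(b,d-1)\quad(d\ge2).\tag{7}$$
The solution of this recurrence is the sum in (1).

Fix $r\ge2$, $\alpha\geq1$, and $p\ge N=N(\alpha,r)$. Split the blocks into $N$ consecutive clusters whose sizes differ by at most one, and attach them to the leaves of $\mathsf C(\alpha,r)$. Projections between clusters follow the tree, as in Section 3.1. In addition, each block is projected against the earlier blocks of its own cluster in both round $r-1$ and round $r$. We call this the *clustered schedule*. For $\alpha=1$ and $r=2$, it is `BCGSI+A-3S`.

**Theorem 2.** *The clustered schedule has $r$ rounds and work at most $1+1/N(\alpha,r)$. If $\varepsilon\kappa^{\alpha+1}\le c$, then*
$$\|I-\bar Q^T\bar Q\|\lesssim\varepsilon\kappa^\alpha .$$

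*Proof.* A subtree $\mathsf C(a,d)$ in the recursion is reached by $r-d$ right edges, so $r$ rounds suffice. The number of repeated pairs is at most $\frac p2(\lceil p/N\rceil-1)\le\binom p2/N$.

Assume inductively that $\kappa(\varepsilon+\omega_{k-1})\le c_1$, for a small constant $c_1$. Intersect index sets with $\{1,\dots,k\}$, and write $e(K)=\|E_{KK}\|_F$. We bound the errors in three situations.

First, at the root of $\mathsf C(a,d)$ with $a,d\ge2$, the set $L$ occurs in round $u=r-d+1\le r-1$. No block of $L\cup M$ occurs before round $u$ while $M$ is processed. Hence (5) still holds, and $\|E_{LM}\|\lesssim\kappa(\varepsilon+e(L))$.

Second, at the root of $\mathsf C(a,1)$ with $a\ge3$, the set $M$ is one cluster. For $k'\in M$, round $r$ consists of $L$ and the earlier blocks of $M$. For $i$ in this round, (3) and Lemma 1(c) give
$$E_{iL}\bar R_{Lk'}+\sum_{j\in M,\ j<k'}E_{ij}\,\mathcal O(\varepsilon+\omega_{k-1})+E_{ik'}\bar R_{k'k'}=\mathcal O(\varepsilon).\tag{8}$$
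Taking $i\in L$ and then $i\in M$, we find
$$\|E_{LM}\|\lesssim\kappa(\varepsilon+e(L))+c_1\|E_{LM}\|,\qquad e(M)\lesssim\kappa(\varepsilon+\|E_{LM}\|)+c_1e(M).$$
For small $c_1$ the last terms can be absorbed, so $e(L\cup M)\lesssim\kappa^2(\varepsilon+e(L))$.

Third, every other cluster $K$ is reached by at most $r-1$ right edges. Its round $r$ involves only $K$ itself. Then (8) holds without its first term, and $e(K)\lesssim\varepsilon\kappa$.

By induction over the tree, the blocks below $\mathsf C(a,d)$ have $e\lesssim\varepsilon\kappa^a$. Hence $\omega_k\le C\varepsilon\kappa^\alpha$, with one constant $C$ for all $k$. The inductive assumption persists if $(C+1)\varepsilon\kappa^{\alpha+1}\le c_1$. ∎

## 4 Lower bounds on the loss of orthogonality

### 4.1 Chains and the growth of errors

We say that a triple $h<i<k$ *transmits* if
$$\mathrm{last}_k(i)\le\mathrm{first}_k(h).$$
In that case, projecting block $k$ against $Q_h$ leaves a component along $Q_i$, proportional to $E_{ih}$, which no later round removes.

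A *chain of length* $\lambda\ge1$ is a sequence $v_0<v_1<\dots<v_\lambda$ in which every three consecutive terms transmit. Any two blocks form a chain of length one. Let $\lambda(\Pi)$ be the greatest length of a chain.

We shall gain a factor $\kappa$ at every step of a chain. The following lemma reduces the calculation to the exact R factor.

**Lemma 2.** *Let $0<\delta\le1$, let $U\in\mathbb R^{m\times ps}$ have orthonormal columns, and let $R$ be upper triangular with positive diagonal, $\|R\|\lesssim1$, and $\|R^{-1}\|\lesssim1/\delta$. Let $\tau_k$ count the indices $j\le k$ with $R_{jj}\ne I$. Assume that $\tau_1=0<\tau_p$, and that $R_{1:k,1:k}=I$ whenever $\tau_k=0$.*

*Apply Algorithm 1 to a floating-point matrix $X=UR+\mathcal O(\varepsilon)$. If $\varepsilon\delta^{-\tau_p}\le c$, then for every $k$,*
$$\omega_k+\|\bar Q_{1:k}-U_{1:k}\|+\|R_{1:k,1:k}\bar R_{1:k,1:k}^{-1}-I\|\lesssim\varepsilon\delta^{-\tau_k}.\tag{9}$$
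*Moreover, if $i<k$ and $x$ is a unit vector with $\|R_{kk}x\|\lesssim\delta^{\tau_k-\tau_{k-1}}$, then*
$$\Big(\sum_{\substack{j<k\\ \mathrm{first}_k(j)\ge\mathrm{last}_k(i)}}E_{ij}R_{jk}+E_{ik}R_{kk}\Big)x=\mathcal O\big(\varepsilon+\varepsilon^2\delta^{-\tau_k-\tau_{k-1}}\big).\tag{10}$$

*Proof.* We have $1/2\le\|X\|\lesssim1$. Assume (9) for $k-1$, so that Lemma 1 applies up to constant factors. Put $B=R_{1:k,1:k}\bar R_{1:k,1:k}^{-1}$, which is upper triangular with positive diagonal. By Lemma 1(a),
$$\bar Q_{1:k}=U_{1:k}B+\mathcal O\big(\varepsilon\delta^{-\min(\tau_k,1)}\big).\tag{11}$$
In particular $\|B\|\lesssim1$. Since $\bar R_{kk}^{-1}=R_{kk}^{-1}B_{kk}$, it follows that $\|\bar R_{kk}^{-1}\|\lesssim\delta^{\tau_{k-1}-\tau_k}$. Lemma 1(c) now gives $\omega_k\lesssim\varepsilon\delta^{-\tau_k}$.

By (11), $B^TB=I+\mathcal O(\varepsilon\delta^{-\tau_k})$. The Cholesky factor is a smooth function near $I$, so $B=I+\mathcal O(\varepsilon\delta^{-\tau_k})$. This proves (9).

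From $\bar R_{1:k,1:k}=B^{-1}R_{1:k,1:k}$ we get
$$\bar R_{jk}=R_{jk}+\mathcal O(\varepsilon\delta^{-\tau_k}),\qquad\bar R_{kk}x=R_{kk}x+\mathcal O(\varepsilon\delta^{-\tau_{k-1}}).$$
Take $u=\mathrm{last}_k(i)$ in (3) and multiply by $x$. By Lemma 1(c), each $Z_{jk}^u$ may be replaced by $R_{jk}$ or by $0$, according to whether $j$ occurs in the sum in (10). The error is $\mathcal O(\omega_{k-1}\varepsilon\delta^{-\tau_k})$. Replacing $\bar R_{kk}x$ by $R_{kk}x$ costs $\mathcal O(\omega_k\varepsilon\delta^{-\tau_{k-1}})$. Both are of the size stated in (10). ∎

Let $s\ge2$, and fix a chain $v_0<\dots<v_\lambda$. Denote the first two columns of $U_{v_t}$ by $y_t,z_t$, and those of $(UR)_{v_t}$ by $b_t,a_t$. We define $R$ by
$$\begin{aligned}
b_0&=y_0,&a_0&=z_0,\\
b_2&=z_1+y_2,&a_2&=z_0+\delta z_2,\\
b_t&=z_{t-1}+y_t,&a_t&=z_{t-2}+y_{t-1}+\delta z_t\qquad(t\ge3),
\end{aligned}\tag{12}$$
together with one of two choices for block $v_1$:

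- **(I)** $b_1=y_1$ and $a_1=y_1+\delta z_1$;
- **(II)** $(UR)_{v_1}=\delta U_{v_1}+[0,z_0,0,\dots,0]$, so that $b_1=\delta y_1$ and $a_1=z_0+\delta z_1$.

All remaining columns of $UR$ equal those of $U$.

Each row and column of $R$ has at most three nonzero entries, all of modulus at most one. Hence $\|R\|\le3$. The inverse is read off from
$$z_2=\frac{a_2-a_0}\delta,\qquad z_t=\frac{a_t-b_{t-1}}\delta\quad(t\ge3),\qquad y_t=b_t-z_{t-1}\quad(t\ge2),$$
with $z_1=(a_1-b_1)/\delta$ in case (I) and $z_1=(a_1-a_0)/\delta$ in case (II). It has at most three nonzero entries per column and five per row, all of modulus at most $1/\delta$. So $\|R^{-1}\|\le\sqrt{15}/\delta$.

Consequently, $X=UR+\mathcal O(\varepsilon)$ has $\kappa(X)\le12/\delta$ when $\varepsilon/\delta\le c$. Lemma 2 applies, with $\tau_{v_t}=t$.

The purpose of (12) is as follows. For $t\ge3$, the component $z_{t-2}$ of $a_t$ passes on an old error. The component $y_{t-1}$ keeps the condition number at $\mathcal O(1/\delta)$. It cannot cancel that error, because `IO` has made the columns of block $v_{t-1}$ orthogonal to each other.

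**Lemma 3.** *Let $X=UR+\mathcal O(\varepsilon)$ with $R$ as above and $\varepsilon\delta^{-\lambda}\le c$. Let $\bar z_t$ be the second column of $\bar Q_{v_t}$, and put $g_t=\bar z_{t-1}^T\bar z_t$. Then*
$$\|I-\bar Q^T\bar Q\|\ge\varepsilon\delta^{-\lambda}\Big(\frac{\delta|g_1|}\varepsilon-\mathcal O(\delta+\varepsilon\delta^{-\lambda})\Big).$$

*Proof.* For $t\ge2$, apply (10) with $k=v_t$, $i=v_{t-1}$, and $x=e_2$, and take the second component. Here $R_{kk}e_2=\delta e_2$. The only other blocks that contribute are $j=v_{t-2}$ and possibly $j=i$. The former occurs in the sum because the triple transmits. The latter contributes $\mathcal O(\varepsilon)$, since $E_{ii}=\mathcal O(\varepsilon)$. Thus
$$g_{t-1}+\delta g_t=\mathcal O(\varepsilon+\varepsilon^2\delta^{1-2t}).$$
The numbers $\gamma_t=(-\delta)^tg_t/\varepsilon$ therefore satisfy $\gamma_t-\gamma_{t-1}=\mathcal O(\delta^{t-1}+\varepsilon\delta^{-t})$. Sum over $2\le t\le\lambda$, and note that $g_\lambda$ is an entry of $E$. ∎

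### 4.2 A bound for every implementation

It remains to force an initial error $|g_1|\gtrsim\varepsilon/\delta$, whatever the summation order and however often a projection is repeated. We do so by finding two inputs that `IO` cannot distinguish.

**Theorem 3.** *Let $s\ge2$ and $m\ge ps$, and let $\Pi$ have a chain of length $\lambda\geq1$. Consider any implementation as in Section 2.1. If $\delta\le c$ and $\varepsilon\delta^{-\lambda}\le c$, then there is a floating-point matrix $X$ with*
$$\kappa(X)\le12/\delta\qquad\text{and}\qquad\|I-\bar Q^T\bar Q\|\ge c\,\varepsilon\delta^{-\lambda}.$$
*Consequently, $\alpha(\Pi)\ge\lambda(\Pi)\ge1$.*

*Proof.* Use choice (I). Let $U$ consist of the first $ps$ columns of $I-\frac2m\mathbf 1\mathbf 1^T$. Since $m\ge4$, all its entries have modulus at least $2/m$. For $0\le\varphi\le\varepsilon/\delta$, obtain $U^\varphi$ by replacing $z_0$ and $z_1$ with
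$$z_0^\varphi=z_0\cos\varphi+z_1\sin\varphi,\qquad z_1^\varphi=-z_0\sin\varphi+z_1\cos\varphi .$$
Let $X^\varphi$ be $U^\varphi R$ rounded to working precision.

Consider step $k=v_1$ on this input. By (9), $\bar Q_j=U_j^\varphi+\mathcal O(\varepsilon)$ for $j<k$. These blocks are orthogonal to $X_k^\varphi$ up to $\mathcal O(\varepsilon)$. By induction over the rounds, all projection coefficients in step $k$ are $\mathcal O(\varepsilon)$. As $\delta\varphi\le\varepsilon$, it follows that
$$\bar W_k^r=X_k^\varphi+\mathcal O(\varepsilon)=U_kR_{kk}+\mathcal O(\varepsilon).$$

The matrix $U_kR_{kk}$ does not depend on $\varphi$, and its entries have modulus at least $2/m-\delta\ge1/m$. Near such entries, floating-point numbers are at least $\varepsilon/(2m)$ apart. Hence $\bar W_k^r$ takes at most $J$ values as $\varphi$ varies, where $J$ is independent of $\varepsilon$ and $\delta$.

Among the $J+1$ angles $j\varepsilon/(J\delta)$, $0\le j\le J$, two angles $\varphi\ne\varphi'$ give the same $\bar W_k^r$. Since `IO` is deterministic, they give the same $\bar z_1$. By (9), $\bar z_1=z_1+\mathcal O(\varepsilon/\delta)$ and $\bar z_0^\varphi=z_0^\varphi+\mathcal O(\varepsilon)$, and likewise for $\varphi'$. Therefore
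$$g_1^\varphi-g_1^{\varphi'}=(z_0^\varphi-z_0^{\varphi'})^T\bar z_1+\mathcal O(\varepsilon)=(\varphi-\varphi')\big(1+\mathcal O(\varepsilon/\delta)\big)+\mathcal O(\varepsilon).$$
Since $|\varphi-\varphi'|\ge\varepsilon/(J\delta)$, one of the two inputs has $\delta|g_1|/\varepsilon\ge1/(4J)-\mathcal O(\delta)$. Lemma 3 gives the stated bound.

For the exponent, fix a small $\delta$ and take $\varepsilon$ small enough for any proposed condition $\varepsilon\kappa^\theta\le c$. A bound with exponent $\alpha$ then implies $\delta^{-\lambda}\lesssim(12/\delta)^\alpha$. Letting $\delta\to0$ gives $\alpha\ge\lambda$. ∎

### 4.3 An explicit example

The number $J$ above can be exponentially large in $ms$. Under a mild additional assumption, there is an explicit matrix with an absolute leading constant.

Let $m\ge ps+3$, and let $\delta$ be a power of two. Take the columns of $U$ to be distinct coordinate vectors, except that $z_0$ has four entries $1/2$ in otherwise unused rows. Let $f$ be the coordinate vector of one of these four rows. Form $UR$ with choice (II), and add $\varepsilon f$ to the column $a_1$. The resulting $X$ is a floating-point matrix.

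**Theorem 4.** *Let $s\ge2$, and let $\Pi$ be a one-pass schedule with a chain of length $\lambda$ that starts with $v_0=1$, $v_1=2$. Assume that `IO` returns the columns of $X_1$ unchanged up to signs. If $\delta\le c$ and $\varepsilon\delta^{-\lambda}\le c$, then this matrix satisfies $\kappa(X)\le12/\delta$ and*
$$\|I-\bar Q^T\bar Q\|\ge\tfrac14\,\varepsilon\delta^{-\lambda}.$$

*Proof.* In step 2, the only nonzero projection coefficient is the computed value $\sigma=1+\mathcal O(\varepsilon)$ of $z_0^T(a_1+\varepsilon f)=1+\varepsilon/2$. No floating-point number is closer than $\varepsilon/2$ to $1+\varepsilon/2$.

Multiplication by $1/2$ is exact. The subtractions are exact as well, by Sterbenz's lemma [12, Theorem 2.5]. Hence
$$\bar W_2^r=\delta U_2+\mathcal O(\varepsilon),\qquad z_0^T\bar W_2^r=\xi e_2^T,\qquad|\xi|=|1+\varepsilon/2-\sigma|\ge\varepsilon/2 .$$
The backward error in (2) is $\mathcal O(\varepsilon\delta)$ for this block. By (9), $\bar R_{22}^{-1}=\delta^{-1}(I+\mathcal O(\varepsilon/\delta))$. Thus
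$$g_1=\frac\xi\delta\big(1+\mathcal O(\varepsilon/\delta)\big)+\mathcal O(\varepsilon),$$
and Lemma 3 completes the proof. ∎

Householder QR with reflectors $I-\beta vv^T$, $v(1)=1$, meets the assumption if $X_1=[e_1,z_0,e_3,\dots,e_s]$ and $z_0$ is supported below row $s$. All its operations on this block are exact. Theorem 4 applies to `BCGS` with the chain $1,2,\dots,p$.

## 5 Optimal schedules

By Theorem 3, a schedule with a small exponent has no long chain. Let $\ell(i,k)$ be the greatest length of a chain ending with $i,k$. We use only the following property:
$$(h,i,k)\text{ transmits}\quad\Longrightarrow\quad\ell(i,k)>\ell(h,i).\tag{13}$$
Labeling pairs by longest chains goes back to Erdős and Szekeres [9].

### 5.1 One-pass schedules

**Lemma 4.** *If $\Pi$ is one-pass and $\lambda(\Pi)\le\alpha$, then for each $d\ge0$, at most $\binom{\alpha+d}d$ blocks $k$ have $r_k\le d$.*

*Proof.* Number the nonempty rounds of step $k$ by $1,\dots,r_k$, and let $\rho(i,k)$ be the one containing $i$. We prove a more general claim by induction on $d$. Suppose that all pairs $i<k$ in a set $K$ have $\ell(i,k)\le a$, and that their values $\rho(i,k)$ lie in one set of $d$ consecutive integers. Then $|K|\le\binom{a+d}d$.

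For $d=0$, the set $K$ contains no pair. For $d\ge1$, assign to each $k\in K$, other than the smallest, the number
$$\mu(k)=\max\{\ell(i,k):i\in K,\ i<k\}.$$
Suppose that $i<k$ and $\mu(i)=\mu(k)=b$. There is $h\in K$ with $h<i$ and $\ell(h,i)=b\ge\ell(i,k)$. By (13), the triple $(h,i,k)$ does not transmit, so $\rho(i,k)>\rho(h,k)$. Thus $\rho(i,k)$ is not the smallest of the $d$ permitted values.

The class $\mu=b$ therefore satisfies the hypothesis with $(b,d-1)$ in place of $(a,d)$. Hence
$$|K|\le1+\sum_{b=1}^a\binom{b+d-1}{d-1}=\binom{a+d}d .\qquad∎$$

**Theorem 5.** *Let $s\ge2$, and let $\alpha,r\ge1$ be integers.*

*(a) A one-pass, $r$-round schedule with exponent at most $\alpha$ exists if and only if $p\le\binom{\alpha+r}r$. The least exponent of a one-pass, $r$-round schedule is*
$$\alpha^*(p,r)=\min\Big\{a\in\mathbb N:\binom{a+r}r\ge p\Big\}.$$

*(b) Let $r$ be the least integer with $p\le\binom{\alpha+r}r$. Among all one-pass schedules with exponent at most $\alpha$, the least total number of rounds is*
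$$\sum_kr_k=rp-\binom{\alpha+r}{r-1}.$$
*It is attained by an $r$-round tree schedule.*

*Proof.* By Theorem 3 and Lemma 4, every one-pass, $r$-round schedule has $\alpha(\Pi)\ge\lambda(\Pi)\ge\alpha^*(p,r)$. In the setting of (b), they also give
$$\sum_kr_k=\sum_{d\ge0}\#\{k:r_k>d\}\ge\sum_{d=0}^{r-1}\Big(p-\binom{\alpha+d}d\Big)=rp-\binom{\alpha+r}{r-1}.$$

Conversely, let $r$ be as in (b). Form the *binomial tree*, in which a path stops as soon as it has $\alpha$ left edges or $r$ right edges. It has $\binom{\alpha+r}r$ leaves. For $d<r$, exactly $\binom{\alpha+d}d$ of them are reached by at most $d$ right edges.

Delete leaves with $r$ right edges until $p$ leaves remain, and contract nodes with one child. This is possible because $p>\binom{\alpha+r-1}{r-1}$. No remaining path gains a left or right edge, so the displayed bound is attained with at most $r$ rounds. By Theorem 1, the exponent is at most $\alpha$. ∎

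The same tree and the same counts occur in optimal checkpointing for reverse-mode differentiation [10, 11].

### 5.2 Schedules with repeated projections

**Lemma 5.** *Let $1\le d\le r$ and $a\ge1$. On a finite ordered set $K$, let integers $n_i,\ell_{ij}\in[1,a]$ and $\rho_{ij}\in[r-d+1,r]$ be given for $i\in K$ and $i<j$. Assume that:*

1. *$\ell_{ij}>n_i$;*
2. *$\rho_{ij}=r$ implies $n_j>\ell_{ij}$;*
3. *for $h<i<j$, the inequality $\rho_{ij}\le\rho_{hj}$ implies $\ell_{ij}>\ell_{hi}$.*

*Then $|K|\le N(a,d)$.*

*Proof.* If $d=1$, conditions 1 and 2 give $n_j\ge n_i+2$ for $i<j$. Hence $|K|\le\lceil a/2\rceil$.

For $d\ge2$, let $\mu(j)$ be the largest of $n_j$ and the numbers $\ell_{ij}$ with $i<j$. Suppose that $i<j$ and $\mu(i)=\mu(j)=b$. Then $n_i<\ell_{ij}\le b$, so $\ell_{hi}=b$ for some $h<i$. Condition 3 forces $\rho_{ij}>\rho_{hj}\ge r-d+1$.

The class $\mu=b$ thus satisfies the assumptions with $(b,d-1)$ in place of $(a,d)$. Summing over $b$ and using (7) proves the lemma. ∎

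We also need the supersaturation theorem of Erdős and Simonovits [8]. It states that for every integer $N\ge1$ and every $\gamma>0$ there is $\beta>0$ with the following property. For large $p$, every graph on $p$ vertices with at least $(1-1/N+\gamma)\binom p2$ edges has at least $\beta p^{N+1}$ cliques on $N+1$ vertices.

**Theorem 6.** *Fix integers $s\ge2$, $r\ge2$, and $\alpha\ge1$. Let $w^*(p)$ be the least work of an $r$-round schedule on $p$ blocks with exponent at most $\alpha$. Then*
$$\lim_{p\to\infty}w^*(p)=1+\frac1{N(\alpha,r)} .$$

*Proof.* Write $N=N(\alpha,r)$ and $n=N+1$. Theorem 2 gives the upper bound. For the lower bound, fix $\gamma>0$ and suppose that, for some large $p$, a schedule has exponent at most $\alpha$ and work at most $1+1/N-\gamma$. By Theorem 3, all $\ell(i,k)$ are at most $\alpha$.

Join $i<k$ by an edge if $i$ occurs in exactly one round $\rho(i,k)$ of step $k$. This graph has at least $(1-1/N+\gamma)\binom p2$ edges, and hence at least $\beta p^n$ cliques on $n$ vertices. List each clique in increasing order, and record the values of $\rho$ and $\ell$ on its pairs. There are at most $(r\alpha)^{\binom n2}$ possible records. Therefore some set $F\subseteq\{1,\dots,p\}^n$ of cliques with a common record has density at least $\beta'>0$, where $\beta'$ is independent of $p$.

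We extract a box from $F$, as in Erdős [7]. Choose $k_1,k_1',\dots,k_n,k_n'$ independently and uniformly. By $n$ applications of the Cauchy–Schwarz inequality, the probability that
$$\{k_1,k_1'\}\times\dots\times\{k_n,k_n'\}\subseteq F$$
is at least $(\beta')^{2^n}$. The probability that $k_i=k_i'$ for some $i$ is at most $n/p$. For large $p$, there is thus a box in $F$ with $k_i\ne k_i'$ for all $i$. All its tuples are increasing, so we may assume that
$$k_1<k_1'<k_2<k_2'<\dots<k_n<k_n' .$$

Let $\rho_{ij}$ and $\ell_{ij}$ be the entries of the common record, and put $n_i=\ell(k_i,k_i')$. For $h<i<j$, the definition of transmission shows the following:

- $(k_i,k_i',k_j)$ transmits, since $k_i$ and $k_i'$ occur only in round $\rho_{ij}$ of step $k_j$;
- $(k_i,k_j,k_j')$ transmits if $\rho_{ij}=r$, since no round is later than $r$;
- $(k_h,k_i,k_j)$ transmits if $\rho_{ij}\le\rho_{hj}$.

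By (13), these are the three conditions of Lemma 5. Taking $a=\alpha$ and $d=r$ gives $n\le N$, a contradiction. ∎

## 6 Summary and consequences of bounds

For tree schedules, the upper and lower bounds agree.

**Corollary 1.** *For $s\ge2$, the schedule of a tree $\mathsf T$ has exponent exactly $h(\mathsf T)$.*

*Proof.* Choose a leaf $v_0$ whose path has $h=h(\mathsf T)$ left edges. At the $t$th node where this path turns left, counted from the bottom, choose a leaf $v_t$ of the right subtree. Both $v_{t-2}$ and $v_{t-1}$ lie in the left subtree of that node, so they occur in the same round of step $v_t$. Thus $v_0,\dots,v_h$ is a chain, and Theorems 1 and 3 apply. ∎

In particular, the exponent $p-1$ in [4, Theorem 1] cannot be lowered for $s\ge2$. Recursive Gram-Schmidt with a stable panel routine does not have a bound linear in $\kappa$ once there are four or more panels. Table 1 compares the methods.

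**Table 1.** Rounds, work, and worst-case exponents for $s\ge2$. Each block also requires one call to `IO`.

| Schedule | Rounds | Work | Exponent |
|---|---|---|---|
| `BCGS` | $1$ | $1$ | $p-1$ |
| `BMGS` | $p-1$ | $1$ | $1$ |
| Recursive, $p=2^d$ | $d$ | $1$ | $d$ |
| Binomial tree | $r$ | $1$ | $\alpha^*(p,r)$ |
| `BCGSI+A-3S` | $2$ | $2$ | $1$ |
| Clustered | $r\geq2$ | $\le1+1/N(\alpha,r)$ | $\le\alpha$ |

For fixed $r$, the best one-pass exponent is asymptotic to $(r!\,p)^{1/r}$. With $p=20$, it falls from $19$ to $5$ when a second round is allowed. It is $3$ with three rounds and $2$ with five. Exponent one, however, requires all $\binom p2$ rounds of `BMGS`, by Theorem 5(b).

Table 2 lists the limits in Theorem 6. Its first row shows that `BCGSI+A-3S` is asymptotically optimal in work: with any fixed number of rounds, exponent one requires doubling the projections. By Theorem 3, no amount of further projection removes the remaining factor $\kappa$. The loss of stability seen in [4] when the first normalization is dropped is therefore unavoidable in this family.

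**Table 2.** Least work for exponent at most $\alpha$, as $p\to\infty$, for $s\ge2$.

| | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| $\alpha=1$ | $2$ | $2$ | $2$ |
| $\alpha=2$ | $3/2$ | $4/3$ | $5/4$ |
| $\alpha=3$ | $5/4$ | $8/7$ | $12/11$ |
| $\alpha=4$ | $7/6$ | $14/13$ | $25/24$ |

Theorems 1 and 2 also hold for $s=1$, but construction (12) needs two columns per block. For one-pass schedules, a second construction gains a factor $\kappa$ in every two steps of a chain.

**Corollary 2.** *Let $s=1$ and $m\ge p+3$, and let `IO` divide a vector by the computed square root of its sum of squares. Every one-pass schedule has $\alpha(\Pi)\ge\lceil\lambda(\Pi)/2\rceil$. Hence the least exponent of a one-pass, $r$-round schedule lies between $\lceil\alpha^*(p,r)/2\rceil$ and $\alpha^*(p,r)$.*

*Proof.* Let $a=\lceil\lambda(\Pi)/2\rceil$, and take a chain $v_0<\dots<v_{2a-1}$. Choose $U$, $f$, and $\delta$ as in Section 4.3, with $u_t=U_{v_t}$ and with $u_0$ as the column having four entries $1/2$. Set
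$$X_{v_1}=u_0+\delta u_1+\varepsilon f,\qquad X_{v_{2t}}=u_{2t-2}+u_{2t-1}+u_{2t},\qquad X_{v_{2t+1}}=X_{v_{2t}}+\delta u_{2t+1}$$
for $1\le t<a$. Let $X_k=U_k$ for all other $k$. Dropping $\varepsilon f$ defines $R$. Solving these relations successively for the $u_t$ shows that $\|R^{-1}\|\lesssim1/\delta$. Thus $\kappa(X)\lesssim1/\delta$, and Lemma 2 applies when $\varepsilon\delta^{-a}\le c$.

Put $g_t=E_{v_{2t-2},v_{2t-1}}$. The columns before $v_1$ are processed exactly. The proof of Theorem 4 therefore gives $\delta|g_1|/\varepsilon\ge1/2-\mathcal O(\delta+\varepsilon/\delta)$.

Write $h,i,j,k$ for $v_{2t-2},v_{2t-1},v_{2t},v_{2t+1}$. Apply (10) to rows $i$ and $h$ in step $j$, and to row $j$ in step $k$. Up to errors $\mathcal O(\varepsilon+\varepsilon^2\delta^{-2t-1})$, we obtain
$$E_{ij}=-g_t,\qquad E_{hj}=-\chi_1g_t,\qquad\delta g_{t+1}=-E_{ij}-\chi_2E_{hj},$$
where $\chi_1,\chi_2\in\{0,1\}$ depend on the schedule. Hence $\delta g_{t+1}=(1+\chi_1\chi_2)g_t$ up to the same error, and no cancellation occurs. As in Lemma 3, this gives $|g_a|\ge\varepsilon\delta^{-a}/4$ when $\delta$ and $\varepsilon\delta^{-a}$ are small enough. The last assertion follows from Lemma 4 and Theorem 1. ∎

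## 7 Conclusions

We have determined how stable a projection stage can be for a given budget, in block Gram-Schmidt with a fixed schedule, block size at least two, and one stable normalization per block. Errors grow along chains of transmitting triples, and a limited number of rounds forces such chains to exist. Binomial trees are optimal when no projection is repeated. When repetition is allowed, clustered schedules are asymptotically optimal in work.

These are worst-case results for small unit roundoff, and we do not claim that the exponents describe typical inputs. Three questions remain open here: the exact trade-off for single columns, the exact exponent of an arbitrary schedule that is not a tree, and the possible benefit of choosing the schedule adaptively from the data.
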